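# Alliedness or Full Normal Cones: A Generic Alternative for Multimaps with Stable Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a generic converse to the intersection rule of codifferential calculus. Let $F$ and $G$ be closed subsets of a Banach space with separable dual. Assume that $G$ is the closure of its interior, or that the space is $\mathbb R^m$ and $F\times G$ has local topological dimension at least $m$. Move $G$ by a Baire generic affine automorphism. Then, at every common point, either the sets are allied and the limiting normal cone to their intersection is exactly the sum of their normal cones, or that cone is the whole dual space. No smoothness, regularity or compactness is assumed. The alternative also holds for finite systems of continuous equations and inequalities with no more equations than unknowns. Under related assumptions we obtain versions for compositions and sums. Examples show that the second case can occur on a nonmeager set, that the dimension bound cannot be lowered, and that category cannot be replaced with measure.

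**Keywords** Allied sets · Baire category · Coderivative · Normal cone · Sard's theorem · Topological dimension

**Mathematics Subject Classifications (2020)** 49J53 · 49J52 · 54E52 · 54F45

## 1 Introduction

The calculus of coderivatives rests on the inclusion
$$N_L(F\cap G,x)\subset N_L(F,x)+N_L(G,x) \tag{1}$$
between limiting normal cones. Li, Penot and Xue [10] derive it, for closed subsets of an Asplund space, from a symmetric transversality condition called alliedness [14]. They identify alliedness with several other qualification conditions, and they obtain equality when the sets are also soft, that is, normally regular. Their rules for compositions and sums follow the same pattern, as do those of [12, 15].

As noted in [10], these conditions are only sufficient. Much work has gone into weaker ones, such as metric estimates and calmness [1, 9]. Two questions remain. What is the left side of (1) when the sets are not allied? Can a nontrivial estimate (1) hold without alliedness, except in accidental positions?

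For sufficiently smooth data [16], definable data [2, 8], and suitable sets defined by differences of convex functions [7], almost every perturbation restores transversality. These are theorems of Sard type, and they need structure beyond the first order. Sard's theorem already fails for $C^1$ functions [18], and we shall see that the failure can persist under all small affine perturbations.

We answer both questions for a large class of sets in general position. Let $F,G$ be closed subsets of a Banach space $X$ with separable dual. Suppose that $G$ is the closure of its interior, or that $X=\mathbb R^m$ and $F\times G$ has local topological dimension at least $m$. The second assumption covers all closed topological submanifolds with $\dim F+\dim G\ge m$. For a Baire generic affine image $G'$ of $G$, and at *every* point $x\in F\cap G'$, we prove that
$$N_L(F\cap G',x)=\begin{cases}N_L(F,x)+N_L(G',x)&\text{if $F$ and $G'$ are allied at $x$,}\\ X^*&\text{otherwise.}\end{cases}\tag{2}$$

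The main point is the second line. If the normal cone to the intersection omits a single vector, then the sets are allied. This includes synergy, the compactness property which the infinite dimensional theory usually has to assume. So, in general position and under our assumptions, no weakening of alliedness can yield a nontrivial estimate (1). Formula (2) can also be read as a substitute for Sard's theorem: critical points may persist, but only where the solution set has a full normal cone. We know of no earlier result of this kind.

The proof combines several known ideas. We use the category argument behind Fort's continuity theorem [6], Ekeland's principle, the decoupling technique of [3], and rank one perturbations as in the radius theorem of [4]. The dimension criterion adapts Nöbeling's projection theorem (see [11]). An intermediate step is a generic exact formula with no qualification condition. It is a nonconvex counterpart of the sequential rules of convex analysis [13, 17].

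Section 2 introduces stable contacts, the single assumption used in the proofs. Section 3 establishes the alternative and shows that it fails for arbitrary closed sets. Sections 4 and 5 treat compositions and sums.

## 2 Preliminaries

All spaces are real Banach spaces with separable duals. They are therefore separable Asplund spaces. Products carry the sum norm, and $B(x,r)$ denotes an open ball. A multimap is identified with its graph and is called closed when its graph is closed.

**Definition 1** For $\varepsilon\ge0$ and $x\in S$, let $N_F^\varepsilon(S,x)$ be the set of $x^*$ such that
$$\langle x^*,x'-x\rangle\le\varepsilon\|x'-x\|+o(\|x'-x\|)\qquad(x'\in S).$$
Put $N_F:=N_F^0$. The limiting normal cone $N_L(S,x)$ consists of the weak* limits of sequences $x_n^*\in N_F^{\varepsilon_n}(S,x_n)$ with $\varepsilon_n\to0_+$ and $x_n\to x$ in $S$. The limiting coderivative of $F:X\rightrightarrows Y$ is
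$$D_L^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N_L(F,(x,y))\},$$
and $D_F^*F$ is defined likewise from $N_F$.

Both normal cones commute with products and linear isomorphisms. For closed $S$ one may take $\varepsilon_n=0$ in the definition of $N_L$ [12, Theorem 2.35].

We also use the fuzzy rule [12, Theorem 2.33] in the following form. Suppose a convex Lipschitzian function $\theta$ has a local minimum on a closed set $S$ at $x$. Then, for every $\varepsilon>0$, there are $x'\in S$ and $x''$, both within $\varepsilon$ of $x$, such that $N_F(S,x')+\partial\theta(x'')$ contains a vector of norm at most $\varepsilon$.

**Definition 2** [10, 14] Closed sets $F,G$ are *allied* at $x\in F\cap G$ if, whenever $x_n\to x$ in $F$, $y_n\to x$ in $G$, $x_n^*\in N_F(F,x_n)$, $y_n^*\in N_F(G,y_n)$ and $\|x_n^*+y_n^*\|\to0$, one has $\|x_n^*\|\to0$.

One model covers all our applications. Let $V:=X\times W$ and let $\Phi:V\rightrightarrows Y$ be a closed multimap. The auxiliary space $W$ may be $\{0\}$. Let $\mathrm{Aff}(X,Y)$ be the Banach space of continuous affine maps $\varphi=A(\cdot)+b$, normed by $\|A\|+\|b\|$. The letter $A$ always denotes the linear part of $\varphi$. We regard $\varphi$ as a map on $V$ independent of $w$, so that $A^*y^*\in X^*\times\{0\}$. Set
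$$M_\varphi:=\{v\in V:\varphi(v)\in\Phi(v)\},$$
$$K(\varphi,v):=\{u^*+A^*y^*:(u^*,y^*)\in N_L(\Phi,(v,\varphi(v)))\}.$$
Thus $K(\varphi,v)$ is the cone which formal calculus proposes for $N_L(M_\varphi,v)$.

Given $v\in M_\varphi$, a *normal sequence* is a sequence $(u_n^*,y_n^*)\in N_F(\Phi,(v_n,y_n))$ with $(v_n,y_n)\to(v,\varphi(v))$ in $\Phi$. We say that $\Phi$ and $\varphi$ are allied at $v$ if their graphs are allied at $(v,\varphi(v))$.

**Lemma 3** *For $v\in M_\varphi$ the following assertions are equivalent:*

(a) *$\Phi$ and $\varphi$ are allied at $v$;*

(b) *no normal sequence satisfies*
$$\|y_n^*\|=1,\qquad\|u_n^*+A^*y_n^*\|\to0;\tag{3}$$

(c) *$\Phi-\varphi$ is metrically regular around $(v,0)$.*

*They imply that, for some $c>0$ and all $v'$ near $v$,*
$$d(v',M_\varphi)\le c\,d(\varphi(v'),\Phi(v')).\tag{4}$$

*Proof* The normals to the graph of $\varphi$ are the pairs $(A^*z^*,-z^*)$. Hence alliedness means that $\|u_n^*+A^*y_n^*\|\to0$ implies $\|y_n^*\|\to0$ for every normal sequence. Passing to subsequences and normalizing shows that this is (b).

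The Fréchet normals to $\Phi-\varphi$ are the pairs $(u^*+A^*y^*,y^*)$, where $(u^*,y^*)$ is a Fréchet normal to $\Phi$ at the corresponding point. So (b) is the neighborhood criterion for metric regularity [12, Theorem 4.5]. Finally, (4) is a special case of (c). □

Throughout, $\mathcal P$ denotes a closed subset of $\mathrm{Aff}(X,Y)$ which is invariant under the addition of constants. A property holds for *generic* $\varphi\in\mathcal P$ if it holds outside a meager subset of $\mathcal P$. The boundary of an open set is nowhere dense. Hence, given countably many open subsets $O$ of $\mathcal P$, a generic $\varphi$ satisfies, for all of them,
$$\varphi\in\operatorname{cl}O\ \Longrightarrow\ \varphi\in O.\tag{5}$$

Our assumption says that any solution can be made stable by an arbitrarily small move. It involves no rate and no normal vector.

**Definition 4** The multimap $\Phi$ has *stable contacts* with $\mathcal P$ if, for all $\varphi\in\mathcal P$, $v\in M_\varphi$ and $\delta>0$, there is a nonempty open subset of $\mathcal P\cap B(\varphi,\delta)$ whose elements $\psi$ all satisfy $M_\psi\cap B(v,\delta)\ne\varnothing$.

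A *portion* of a set is a nonempty relatively open subset. A set has *local dimension at least $m$* if each portion contains a compact set of covering dimension at least $m$. We need two facts from dimension theory [5, Chapter 1].

- The points of $\mathbb R^N$ with fewer than $m$ rational coordinates form a set of dimension less than $m$.
- A compact metric space has dimension less than $m$ if, for each $\varepsilon>0$, it can be mapped continuously onto a compact metric space of dimension less than $m$ with fibers of diameter less than $\varepsilon$.

A multimap is *open* at a point $(w,y)$ of its graph if it maps each neighborhood of $w$ onto a neighborhood of $y$.

**Proposition 5** *Each of the following conditions ensures that $\Phi$ has stable contacts with $\mathcal P$.*

(a) *The points $(x,w,y)\in\Phi$ such that $\Phi(x,\cdot)$ is open at $(w,y)$ are dense in $\Phi$. This holds when every value of $\Phi$ is the closure of its interior.*

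(b) *One has $Y=\mathbb R^m$ and $\mathcal P=\mathrm{Aff}(X,Y)$, and the projection on $X\times Y$ of each portion of $\Phi$ contains a compact set of dimension at least $m$.*

*Proof* Let $\varphi$, $v$ and $\delta$ be as in Definition 4.

(a) Take a point $(x',w',y')$ of the stated kind close to $(v,\varphi(v))$. Add a small constant to $\varphi$ to get $\psi_0$ with $\psi_0(x')=y'$. For every $\psi$ close enough to $\psi_0$, openness gives $w''$ close to $w'$ with $\psi(x')\in\Phi(x',w'')$.

(b) We may assume $m\ge1$. Let $E:=X\times Y$ and $T_0(x,y):=y-Ax$. For a continuous linear map $T:E\to Y$ near $T_0$ and for $c\in Y$, the set $T^{-1}(c)$ is the graph of some $\psi_{T,c}\in\mathcal P$. The map $(T,c)\mapsto\psi_{T,c}$ is continuous and open, and $\psi_{T_0,b}=\varphi$.

Choose a small open ball $\mathcal T$ around $T_0$ and a small portion of $\Phi$ around $(v,\varphi(v))$. Let $Q$ be a compact set of dimension at least $m$ in the projection of this portion. If both choices are small enough, then for $T\in\mathcal T$ and $c\in T(Q)$ we have
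$$\|\psi_{T,c}-\varphi\|<\delta,\qquad M_{\psi_{T,c}}\cap B(v,\delta)\neq\varnothing.$$
It therefore suffices to find an open ball $D\subset Y$ for which the relatively closed set $\{T\in\mathcal T:D\subset T(Q)\}$ has an interior point.

Suppose there is none. Considering rational balls, we see that $T(Q)$ is nowhere dense for all $T$ in a residual subset $\mathcal R$ of $\mathcal T$.

Fix $\varepsilon>0$. By compactness, finitely many functionals $t_1,\dots,t_N\in E^*$ separate all pairs of points of $Q$ at distance at least $\varepsilon$. Lengthening the list, we may assume $t_1=\dots=t_m=0$. Take linear forms $\gamma_1,\dots,\gamma_N$ on $\mathbb R^m$, any $m$ of which are independent. For $\ell=(\ell_i):E\to\mathbb R^N$ and a set $J$ of $m$ indices, put
$$T_J(\ell):=\big((\gamma_i)_{i\in J}\big)^{-1}\circ(\ell_i)_{i\in J}.$$

Consider $\ell_i:=\gamma_i\circ T_0+st_i$ with $s>0$ small. All the maps $T_J(\ell)$ belong to $\mathcal T$. Moreover, $\ell$ separates points of $Q$ at distance at least $\varepsilon$, because its first $m$ coordinates determine $T_0$ and the others then determine the $t_i$. Both properties persist under small perturbations of $\ell$.

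Each map $\ell\mapsto T_J(\ell)$ is a continuous linear surjection, hence is open. By Baire's theorem we can perturb $\ell$ so that all the $T_J(\ell)$ belong to $\mathcal R$. Every projection of $\ell(Q)$ on $m$ coordinates is then nowhere dense. A second application of Baire's theorem gives a translate of $\ell(Q)$ in which no point has $m$ rational coordinates. Thus $\dim\ell(Q)<m$. Since $\varepsilon$ is arbitrary, $\dim Q<m$, a contradiction. □

## 3 Coderivatives of Intersections

We first show that a normal produced by formal calculus survives, approximately, on an open set of parameters.

**Lemma 6** *Suppose $\Phi$ has stable contacts with $\mathcal P$. Let $\varphi\in\mathcal P$, $v\in M_\varphi$, $(u^*,y^*)\in N_F(\Phi,(v,\varphi(v)))$ and $v^*:=u^*+A^*y^*$. For every $\varepsilon>0$, the map $\varphi$ lies in the closure of the interior of the set*
$$\{\psi\in\mathcal P:\ v^*\in N_F^{2\varepsilon}(M_\psi,v')\text{ for some }v'\in M_\psi\cap B(v,\varepsilon)\}.$$

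*Proof* Put $\theta(v'):=\varepsilon\|v'-v\|-\langle v^*,v'-v\rangle$. Apply the definition of a Fréchet normal, with tolerance $\varepsilon/(1+\|A\|)$, to points of the form $(v',\psi(v'))$. We obtain $r\in(0,\varepsilon)$ with the following property: if $0<\delta<r$ and $\psi$ differs from $\varphi$ by at most $\delta$ on $\operatorname{cl}B(v,r)$, then
$$\theta\ge-(\varepsilon+\|y^*\|)\delta\quad\text{on }M_\psi\cap\operatorname{cl}B(v,r).$$

By Definition 4 there are nonempty open sets of such maps $\psi$, arbitrarily close to $\varphi$, for which $M_\psi$ contains a point $v_0\in B(v,\delta)$. At this point $\theta(v_0)\le(\varepsilon+\|v^*\|)\delta$.

Ekeland's principle gives a point $v'$ which minimizes $\theta+\varepsilon\|\cdot-v'\|$ on $M_\psi\cap\operatorname{cl}B(v,r)$ and satisfies
$$\|v'-v_0\|\le(2\varepsilon+\|y^*\|+\|v^*\|)\delta/\varepsilon.$$
For $\delta$ small, $v'$ lies in the open ball $B(v,r)$. Minimality then gives $\langle v^*,v''-v'\rangle\le2\varepsilon\|v''-v'\|$ for all $v''\in M_\psi$ near $v'$. □

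The next result is the exact formula without qualification. Its assertion (c) is the key to the alternative.

**Proposition 7** *Suppose $\Phi$ has stable contacts with $\mathcal P$. For generic $\varphi\in\mathcal P$, every $v\in M_\varphi$ and every $v^*\in V^*$, the following assertions are equivalent:*

(a) *$v^*\in N_L(M_\varphi,v)$;*

(b) *$u_n^*+A^*y_n^*\overset{*}{\to}v^*$ for some normal sequence;*

(c) *$u_n^*+A_n^*y_n^*\overset{*}{\to}v^*$ for some normal sequence and some sequence $\varphi_n\to\varphi$ in $\mathcal P$ with linear parts $A_n$.*

*Proof* Let $\mathcal U$ consist of a countable base of $V$ together with the slices
$$\{v'\in B(q,\rho):\langle q^*,v'\rangle>c\},$$
where $\rho,c$ are rational and $q,q^*$ range over countable dense subsets of $V,V^*$. Let $\mathcal W$ be the union of countable bases for the weak* topologies of the closed balls of $V^*$ centered at $0$ with integer radii.

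For $U\in\mathcal U$, $\Omega\in\mathcal W$ and $j\ge1$, set
$$O(U):=\operatorname{int}\{\psi\in\mathcal P:M_\psi\cap U\ne\varnothing\},$$
$$O(U,\Omega,j):=\operatorname{int}\{\psi\in\mathcal P:N_F^{1/j}(M_\psi,v')\cap\Omega\ne\varnothing\text{ for some }v'\in M_\psi\cap U\}.$$
Let $\varphi$ satisfy (5) for these countably many sets. Clearly (b) implies (c).

(c)⇒(a). Adding constants which tend to $0$, we may assume $\varphi_n(v_n)=y_n$. The vectors $v_n^*:=u_n^*+A_n^*y_n^*$ and their limit lie in one of the above balls. Let $U$ be a basic neighborhood of $v$, and let $\Omega$ be a basic weak* neighborhood of $v^*$ in that ball.

For large $n$ we have $v_n\in U$ and $v_n^*\in\Omega$. Lemma 6 then gives $\varphi_n\in\operatorname{cl}O(U,\Omega,j)$ for every $j$. Hence $\varphi$ lies in this closure, and (5) gives $\varphi\in O(U,\Omega,j)$. Shrinking $U$ and $\Omega$ and letting $j\to\infty$, we obtain (a).

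(a)⇒(b). It suffices to prove the following claim and to apply it to the sequences which define $N_L(M_\varphi,v)$.

*If $v\in M_\varphi$, $\varepsilon>0$ and $v^*\in N_F^\varepsilon(M_\varphi,v)$, then $\Phi$ has a Fréchet normal $(u^*,y^*)$, at a point within $\varepsilon$ of $(v,\varphi(v))$, such that*
$$\|u^*+A^*y^*-v^*\|\le11(1+\|A\|)\varepsilon.\tag{6}$$

Choose $r\in(0,\varepsilon)$ such that $\langle v^*,v'-v\rangle\le4\varepsilon r$ on $M_\varphi\cap B(v,2r)$. There is a slice $U\in\mathcal U$ with
$$\{v'\in\operatorname{cl}B(v,r):\langle v^*,v'-v\rangle\ge5\varepsilon r\}\subset U\subset\{v'\in B(v,2r):\langle v^*,v'-v\rangle>4\varepsilon r\}.$$
Since $M_\varphi$ misses $U$, (5) shows that $\varphi\notin\operatorname{cl}O(U)$. By Definition 4, every $\psi$ with $M_\psi\cap U\neq\varnothing$ belongs to $\operatorname{cl}O(U)$. Thus $M_\psi$ misses $U$ for all $\psi$ near $\varphi$. Taking translates of $\varphi$, we find $\gamma>0$ such that $\|y'-\varphi(v')\|\ge\gamma$ whenever $(v',y')\in\Phi$ and $v'\in U$.

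For $k>r\|v^*\|/\gamma$, the convex function
$$\theta(v',y'):=k\|y'-\varphi(v')\|-\langle v^*,v'-v\rangle$$
is therefore at least $-5\varepsilon r$ on $\Phi\cap(\operatorname{cl}B(v,r)\times Y)$. It vanishes at $(v,\varphi(v))$. Ekeland's principle gives $a\in\Phi$, within $r/2$ of that point, which is a local minimizer of $\theta+10\varepsilon\|\cdot-a\|$ on $\Phi$.

Every subgradient of $\theta$ has the form $(-v^*-A^*z^*,z^*)$. The fuzzy rule thus provides some $z^*$ and a Fréchet normal $(u^*,y^*)$ to $\Phi$, at a point within $r/2$ of $a$, with
$$\|u^*-v^*-A^*z^*\|\le11\varepsilon,\qquad\|y^*+z^*\|\le11\varepsilon.$$
These inequalities imply (6). □

We can now prove the main result. In its last assertion, $M_\varphi$ is viewed as a multimap from $X$ to $W$.

**Theorem 8** *Let $\Phi:X\times W\rightrightarrows Y$ be closed and have stable contacts with $\mathrm{Aff}(X,Y)$. For generic $\varphi\in\mathrm{Aff}(X,Y)$, the following assertions hold at every $v\in M_\varphi$.*

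(a) *If $\Phi$ and $\varphi$ are allied at $v$, then $N_L(M_\varphi,v)=K(\varphi,v)$ and an estimate (4) holds.*

(b) *If they are not allied at $v$, then $X^*\times\{0\}\subset N_L(M_\varphi,v)$ and no estimate (4) holds.*

(c) *For each $w^*\in W^*$, the set $D_L^*M_\varphi(v)(w^*)$ equals either $\{x^*:(x^*,-w^*)\in K(\varphi,v)\}$ or $X^*$.*

*Proof* Take $\varphi$ as in Proposition 7. Its implication (b)⇒(a) gives $K(\varphi,v)\subset N_L(M_\varphi,v)$.

*Step 1: unbounded multipliers produce all vectors.* Suppose a normal sequence satisfies $u_n^*+A^*y_n^*\overset{*}{\to}v^*$ and $\|y_n^*\|\to\infty$. Choose $e_n\to0$ in $Y$ with $\langle y_n^*,e_n\rangle=1$. Given $x^*\in X^*$, put $A_n:=A+\langle x^*,\cdot\rangle e_n$. Then $A_n\to A$ and
$$u_n^*+A_n^*y_n^*\overset{*}{\to}v^*+(x^*,0).$$
Proposition 7 yields
$$v^*+(X^*\times\{0\})\subset N_L(M_\varphi,v).\tag{7}$$

*Step 2: the normal cones.* Let $v^*\in N_L(M_\varphi,v)$, and take a normal sequence as in Proposition 7(b). If $(y_n^*)$ has a bounded subsequence, then $(u_n^*)$ is bounded along it too. Extracting weak* limits gives $v^*\in K(\varphi,v)$. Otherwise (7) holds, and division by $\|y_n^*\|$ gives (3), so that $\Phi$ and $\varphi$ are not allied. This proves (c) and the equality in (a).

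Suppose now that $\Phi$ and $\varphi$ are not allied at $v$. Take a normal sequence satisfying (3) and let $\eta_n:=\|u_n^*+A^*y_n^*\|$. After multiplication by $(\eta_n+1/n)^{-1/2}$, the sequence satisfies the assumptions of Step 1 with $v^*=0$. This proves the inclusion in (b).

*Step 3: the estimate.* The allied case is covered by Lemma 3. For the other case, we also require $\varphi$ to satisfy (5) for the sets
$$O'(U,j):=\operatorname{int}\{\psi:\ d(v',M_\psi)>j\,d(\psi(v'),\Phi(v'))\text{ for some }v'\in U\},$$
where $j\ge1$ and $U$ ranges over a countable base of $V$.

Take a normal sequence satisfying (3), and fix $j$ and $U\ni v$. Let $n$ be so large that $v_n\in U$ and $\eta_n\le1/(12j)$. Choose a unit vector $e$ with $\langle y_n^*,e\rangle>3/4$. For $t>0$, let $\psi_t$ be the translate of $\varphi$ with $\psi_t(v_n)=y_n+te$.

If $\psi$ differs from $\psi_t$ by at most $t/4$ on $B(v_n,3jt)$, then every $v'$ in that ball satisfies
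$$\langle u_n^*,v'-v_n\rangle+\langle y_n^*,\psi(v')-y_n\rangle\ge\tfrac34t-\tfrac14t-3jt\eta_n\ge\tfrac14t.$$
The distance from $(v',\psi(v'))$ to $(v_n,y_n)$ is $O(t)$, uniformly in $v'$ and $\psi$. Since $(u_n^*,y_n^*)$ is a Fréchet normal, none of these points belongs to $\Phi$ when $t$ is small. Thus
$$d(v_n,M_\psi)\ge3jt,\qquad d(\psi(v_n),\Phi(v_n))\le\tfrac54t,$$
and $\psi_t\in O'(U,j)$.

Letting $t\to0$ and then $n\to\infty$, we get $\varphi\in\operatorname{cl}O'(U,j)$, hence $\varphi\in O'(U,j)$. Since $U$ and $j$ are arbitrary, (4) fails. □

We now deduce formula (2). For multimaps it applies to the graphs, and so computes the coderivative of an intersection.

**Corollary 9** *Let $F,G$ be closed subsets of $X$ and let $G_\varphi:=\varphi^{-1}(G)$. Assume one of the following:*

(a) *$G$ is the closure of its interior, and $\varphi$ ranges over the affine automorphisms of $X$;*

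(b) *$X=\mathbb R^m$, $F\times G$ has local dimension at least $m$, and $\varphi$ ranges over the affine automorphisms of $X$;*

(c) *$X$ is a Hilbert space, $G$ is the closure of its interior, and $\varphi$ ranges over the surjective affine isometries of $X$.*

*Then, for generic $\varphi$, formula (2) holds with $G':=G_\varphi$ at every $x\in F\cap G_\varphi$. Moreover, the sets are allied at $x$ if and only if, for some $c>0$ and all $x'$ near $x$,*
$$d(x',F\cap G_\varphi)\le c\,d(x',F)+c\,d(x',G_\varphi).\tag{8}$$

*Proof* Take $W=\{0\}$, $Y=X$ and $\Phi=F\times G$. For invertible $\varphi$ we have
$$M_\varphi=F\cap G_\varphi,\qquad K(\varphi,x)=N_L(F,x)+N_L(G_\varphi,x).$$
By Lemma 3, $\Phi$ and $\varphi$ are allied exactly when $F$ and $G_\varphi$ are. Up to the constant, (4) is (8) restricted to $x'\in F$, and this restricted estimate implies (8) by the triangle inequality. The automorphisms form an open subset of $\mathrm{Aff}(X,X)$. Cases (a) and (b) therefore follow from Proposition 5 and Theorem 8.

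In case (c), let $\mathcal P$ be the set of surjective affine isometries. Propositions 5(a) and 7 apply. The allied case and Step 3 above are unchanged, since they perturb $\varphi$ only by constants. It remains to show that the normal cone is full when (3) holds.

Identify $X^*$ with $X$, fix $x^*$, and put $q_n:=x^*-nu_n^*$. The distance between the unit vectors $A^*y_n^*$ and $q_n/\|q_n\|$ tends to $0$. Let $R_n$ be the plane rotation taking the first to the second, or the identity if they coincide. Then $A_n:=AR_n^*\to A$. Since $\Phi$ is a product, $(nu_n^*,\|q_n\|y_n^*)$ is a normal sequence, and
$$nu_n^*+A_n^*(\|q_n\|y_n^*)=x^*.$$
Proposition 7 gives $x^*\in N_L(M_\varphi,x)$. □

For such $\varphi$, inclusion (1) is thus *equivalent* to alliedness at every point where its right side is not $X^*$. By [10, Corollary 17], it then forces both synergy and the limiting qualification condition.

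In finite dimensions, a set $S$ is *soft* at $x$ if $N_L(S,x)=N_F(S,x)$. An allied intersection of soft sets is soft ([10, Corollary 28], [15, Theorem 6.42]). This also has a generic converse.

**Corollary 10** *Let $F,G\subset\mathbb R^m$ be closed, with $G$ the closure of its interior. For a generic affine automorphism $\varphi$, the sets $F$ and $G_\varphi$ are allied at every point where $F\cap G_\varphi$ is soft.*

*Proof* Require also (5) for the open sets $\{\psi:\psi(F\cap U)\cap\operatorname{int}G\ne\varnothing\}$, with $U$ in a countable base. If $U$ meets $F\cap G_\varphi$, then $\varphi$ is in the closure of the corresponding set. It follows that $F\cap\operatorname{int}G_\varphi$ is dense in $F\cap G_\varphi$.

Suppose the intersection is soft at $x$ and the sets are not allied there. Then (2) gives $N_F(F\cap G_\varphi,x)=\mathbb R^m$, so $x$ is isolated in the intersection. By density, $x\in\operatorname{int}G_\varphi$. But then the sets are allied at $x$, a contradiction. □

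The next consequence is a statement of Sard type for data which are merely continuous.

**Corollary 11** *Let $f:X\to\mathbb R^{k+l}$ be continuous, with $l\le\dim X$, and put $\Phi(x):=f(x)+(\mathbb R_+^k\times\{0\})$. For a generic affine map $\varphi$, at every solution $x$ of*
$$f_i(x)\le\varphi_i(x)\quad(i\le k),\qquad f_i(x)=\varphi_i(x)\quad(i>k),$$
*either $\Phi-\varphi$ is metrically regular around $(x,0)$ and $N_L(M_\varphi,x)=K(\varphi,x)$, or $N_L(M_\varphi,x)=X^*$.*

*Proof* The graph of $\Phi$ is homeomorphic to $X\times\mathbb R_+^k$, which has local dimension at least $k+l$. Apply Proposition 5(b), Theorem 8 and Lemma 3. □

For instance, such a system is metrically regular wherever its solution set is a $C^1$ submanifold of positive dimension. At an isolated solution the normal cone is full anyway, and the corollary gives no information.

The following example shows that the second case of the alternative cannot be discarded, even for $C^1$ data.

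*Example* Let $\mathcal B$ be the closed unit ball of $\mathrm{Aff}(\mathbb R^3,\mathbb R)$. We construct $f\in C^1(\mathbb R^3)$ such that $f-\varphi$ has a critical zero for every $\varphi\in\mathcal B$.

Call a closed segment in the open unit ball of $\mathbb R^3$ *$\beta$-good* for $f-\varphi$ if this function has strictly opposite signs at its ends and $\|\nabla(f-\varphi)\|<\beta$ on it. For $f(x)=10x_1$, each $\varphi\in\mathcal B$ has a $12$-good segment.

Suppose $f$ is smooth and each $\varphi\in\mathcal B$ has a $\beta$-good segment. Then each $\varphi$ admits a segment $I$ with a sign change and a vector $q$ orthogonal to $I$ such that
$$\|q\|<\beta,\qquad\|\nabla(f-\varphi)-q\|<\beta/2\quad\text{on }I.$$
Indeed, if the gradient is nonzero at some zero on the good segment, take a short segment through this zero, almost but not exactly orthogonal to the gradient. Otherwise, cover the zeros by finitely many disjoint subsegments on which the gradient has norm less than $\beta/2$, and at whose ends $f-\varphi\ne0$. One of them has a sign change, and we take $q=0$.

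These conditions persist under small changes of $\varphi$ and small translations of $I$. So finitely many pairs $(I_j,q_j)$ serve all of $\mathcal B$. Since we are in $\mathbb R^3$, small translations make the $I_j$ disjoint.

Pick $a_j\in I_j$. Take smooth functions $0\le\chi_j\le1$ with disjoint supports, such that $\chi_j=1$ near $I_j$, $\chi_j=0$ at distance at least $\rho<1$ from $I_j$, and $\|\nabla\chi_j\|\le2/\rho$. Replace $f$ with
$$f-\sum_j\chi_j\,\langle q_j,\cdot-a_j\rangle.$$
The function and its gradient change by at most $3\beta$, and the values on the $I_j$ are unchanged. Every $\varphi\in\mathcal B$ now has a $\beta/2$-good segment. Iterating, we obtain a $C^1$ limit $f$, and compactness gives the required critical zeros.

For generic $\varphi\in\mathcal B$, the zero set of $f-\varphi$ has normal cone $\mathbb R^3$ at each critical zero, whereas $K(\varphi,x)=\{0\}$. Likewise, the epigraph of $f$ and the half-space $\mathbb R^3\times\mathbb R_-$ are soft sets which no small affine motion makes allied at all common points.

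The remaining examples mark the limits of Theorem 8.

*Example* Let $X=\mathbb R$, $Y=\mathbb R^m$, $W=\{0\}$ and $0\le r_k<1/2$. Define a closed multimap by
$$\Phi(x):=Y\quad(x\le0),\qquad\Phi(1/k):=\{y:d(ky_1,\mathbb Z)\le r_k\}\quad(k\ge1),$$
with empty values elsewhere. At the points $(1/k,y)$ with $ky_1-r_k\in\mathbb Z$, every vector $(s,e_1)$, $s\in\mathbb R$, is a Fréchet normal. So no $\varphi$ is allied with $\Phi$ at $0$, and $K(\varphi,0)=\mathbb R$. However, $N_L(M_\varphi,0)=\mathbb R_+$ whenever $\varphi(1/k)\in\Phi(1/k)$ for only finitely many $k$.

If $r_k=0$, this happens outside countably many hyperplanes, although $\Phi$ has local dimension at least $m-1$. Thus stable contacts cannot be omitted, and the bound in Proposition 5(b) cannot be lowered.

If $r_k=4^{-k}$, it happens for almost every $\varphi$ by the Borel–Cantelli lemma, although Proposition 5(a) applies. Thus the meager exceptional set in Theorem 8 can have full Lebesgue measure.

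*Example* Translations alone do not yield the alternative. Whitney's $C^1$ function on $\mathbb R^2$ has an interval of critical values [18]. Regard it as a function on $\mathbb R^3$ independent of the last variable. Its sublevel sets are cylinders, so their normal cones are never full.

## 4 Coderivatives of Compositions

Let $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$ be closed multimaps. For $\varphi\in\mathrm{Aff}(X,Y)$ put
$$F_\varphi:=F+\varphi,\qquad H_\varphi:=G\circ F_\varphi,\qquad C_\varphi(x,z):=F_\varphi(x)\cap G^{-1}(z).$$
The multimap $C_\varphi$ is the resolvent of [10].

Following [10, Definition 41], $F_\varphi$ and $G$ are *allied* at $(x,y,z)$ if $\|y_n^*\|\to0$ whenever
$$x_n^*\in D_F^*F_\varphi(x_n,y_n)(y_n^*),\qquad w_n^*\in D_F^*G(w_n,z_n)(z_n^*),$$
the base points tend to $(x,y)$ and $(y,z)$, and $x_n^*$, $z_n^*$ and $w_n^*-y_n^*$ tend to $0$ in norm. We call $G$ *lower semicontinuous* at $(y,z)$ if $d(z,G(y'))\to0$ as $y'\to y$.

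**Theorem 12** *Assume one of the following:*

(a) *every value of $F$ is the closure of its interior;*

(b) *$G$ is lower semicontinuous at the points of a dense subset of its graph;*

(c) *$Y=\mathbb R^m$ and the graph of $F$ has local dimension at least $m$.*

*Then, for generic $\varphi$, every $(x,z,y)\in C_\varphi$ and every $z^*\in Z^*$, the set*
$$R(z^*):=\{x^*:(x^*,-z^*)\in D_L^*C_\varphi(x,z,y)(0)\}$$
*either is $X^*$ or satisfies*
$$R(z^*)=\big(D_L^*F_\varphi(x,y)\circ D_L^*G(y,z)\big)(z^*).\tag{9}$$
*If $F_\varphi$ and $G$ are allied at $(x,y,z)$, then (9) holds for all $z^*$. If they are not, then $R(0)=X^*$.*

*Proof* Take $W:=Z\times Y$. Put $\Phi(x,z,y):=y-F(x)$ if $z\in G(y)$, and $\Phi(x,z,y):=\varnothing$ otherwise. Then $M_\varphi=C_\varphi$.

Conditions (a) and (b) each imply condition (a) of Proposition 5. Under (c), keeping $(y,z)$ fixed shows that the projection on $X\times Y$ of a portion of $\Phi$ contains a homeomorphic copy of a portion of $F$. So $\Phi$ has stable contacts in all three cases.

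The graph of $\Phi$ is the image of $F\times G$ under the isomorphism $((x,y'),(y,z))\mapsto(x,z,y,y-y')$. Hence, for both Fréchet and limiting normals, $(u^*,-z^*,t^*,y^*)$ is normal to $\Phi$ exactly when
$$u^*\in D^*F(x,y')(y^*),\qquad t^*+y^*\in D^*G(y,z)(z^*).$$
Moreover, $D^*F_\varphi(x,y'+\varphi(x))(y^*)=D^*F(x,y')(y^*)+A^*y^*$.

By Lemma 3, $\Phi$ and $\varphi$ are therefore allied exactly when $F_\varphi$ and $G$ are. The right side of (9) is the set of $x^*$ with $(x^*,-z^*,0)\in K(\varphi,(x,z,y))$. Theorem 8 gives all the assertions. □

To pass to the composition itself we use [10, Lemma 35(d)], which for finite dimensional $Y$ reads as follows. Suppose a multimap $C$ with values in $Y$ and domain $H$ is Lipschitz-like on $H$ around $(e,y)$. This means that, for some $c>0$, one has $d(y',C(e''))\le c\|e'-e''\|$ for $e',e''\in H$ near $e$ and $y'\in C(e')$ near $y$. Then
$$N_L(H,e)=D_L^*C(e,y)(0).\tag{10}$$
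Wherever $C_\varphi$ has this property and $Y$ is finite dimensional, the set $R(z^*)$ of Theorem 12 is thus $D_L^*H_\varphi(x,z)(z^*)$. In the following case the outer multimap only has to be closed.

**Corollary 13** *Let $f:X\to\mathbb R^m$ be locally Lipschitzian, with $m\le\dim X$, and let $G:\mathbb R^m\rightrightarrows Z$ be closed. For generic affine $\varphi$, let $H:=G\circ(f+\varphi)$. At every $(x,z)\in H$, with $y:=f(x)+\varphi(x)$, and for every $z^*$, either $D_L^*H(x,z)(z^*)=X^*$ or*
$$D_L^*H(x,z)(z^*)=\big(D_L^*(f+\varphi)(x,y)\circ D_L^*G(y,z)\big)(z^*).$$
*If $D_L^*H(x,z)(0)\ne X^*$, then $f+\varphi$ and $G$ are allied at $(x,y,z)$ and the equality holds for all $z^*$.*

*Proof* The graph of $f$ is homeomorphic to $X$, so Theorem 12(c) applies. On $H$ the resolvent is the locally Lipschitzian map $(x,z)\mapsto f(x)+\varphi(x)$. Hence (10) holds. □

## 5 Coderivatives of Sums

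The sum rule of [10] passes through the multimap $(F_1,F_2):x\rightrightarrows F_1(x)\times F_2(x)$. The multimaps $F_1,F_2$ are *cooperative* at $(x,z_1,z_2)$ [10, Definition 29] if the following holds. Whenever $x_{i,n}^*\in D_F^*F_i(x_{i,n},z_{i,n})(z_{i,n}^*)$ with $(x_{i,n},z_{i,n})\to(x,z_i)$ and $\|z_{i,n}^*\|\to0$ for $i=1,2$, the relation $\|x_{1,n}^*+x_{2,n}^*\|\to0$ implies $\|x_{1,n}^*\|\to0$.

**Theorem 14** *Let $F_1,G:X\rightrightarrows Z$ be closed, with $G$ lower semicontinuous at the points of a dense subset of its graph. For a generic affine automorphism $\varphi$, put $F_2:=G\circ\varphi$ and $P:=(F_1,F_2)$. At every $(x,z_1,z_2)\in P$, each set $D_L^*P(x,z_1,z_2)(z_1^*,z_2^*)$ equals either $X^*$ or*
$$D_L^*F_1(x,z_1)(z_1^*)+D_L^*F_2(x,z_2)(z_2^*).\tag{11}$$
*If $F_1,F_2$ are cooperative at that point, it always equals (11). If they are not, then $D_L^*P(x,z_1,z_2)(0,0)=X^*$.*

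*Proof* Take $Y:=X$ and $W:=Z\times Z$. Put $\Phi(x,z_1,z_2):=G^{-1}(z_2)$ if $z_1\in F_1(x)$, with empty values otherwise. Then $M_\varphi=P$, and Proposition 5(a) applies.

Up to the order of the variables, the graph of $\Phi$ is $F_1\times G$. So (11) is the set of $x^*$ with $(x^*,-z_1^*,-z_2^*)\in K(\varphi,(x,z_1,z_2))$. Since $A$ is invertible, condition (b) of Lemma 3 is cooperativeness. Apply Theorem 8. □

Suppose in addition that $Z$ is finite dimensional and that the resolvent $(x,z)\rightrightarrows F_1(x)\cap(z-F_2(x))$ is Lipschitz-like on $F_1+F_2$ around $((x,z_1+z_2),z_1)$. Then (10) and a linear change of variables give
$$D_L^*(F_1+F_2)(x,z_1+z_2)(z^*)=D_L^*P(x,z_1,z_2)(z^*,z^*),$$
so the alternative passes to the sum.

For functions, no assumption on a resolvent is needed. We write
$$\partial_Lf(x):=\{x^*:(x^*,-1)\in N_L(\operatorname{epi}f,(x,f(x)))\}.$$

**Theorem 15** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $g:Y\to\mathbb R$ be continuous. For generic $\varphi\in\mathrm{Aff}(X,Y)$ and every $x$ with $f(x)<+\infty$, either*
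$$\partial_L(f+g\circ\varphi)(x)=\partial_Lf(x)+A^*\partial_Lg(\varphi(x))$$
*or $\partial_L(f+g\circ\varphi)(x)=X^*$.*

*Proof* Take $W:=\mathbb R$ and $\Phi(x,t):=\{y:f(x)+g(y)\le t\}$. This multimap is closed, and $M_\varphi$ is the epigraph of $f+g\circ\varphi$. The points with $f(x)+g(y)<t$ are dense in $\Phi$, and at each of them $y\in\operatorname{int}\Phi(x,t)$. Hence Proposition 5(a) applies.

Up to the order of the variables, the graph of $\Phi$ is the epigraph of $h(x,y):=f(x)+g(y)$. The Fréchet subdifferential of $h$ is the product of those of $f$ and $g$. Passing to limits [12, Theorem 2.34] gives $\partial_Lh(x,y)=\partial_Lf(x)\times\partial_Lg(y)$. The conclusion is Theorem 8(c) at $v=(x,f(x)+g(\varphi(x)))$ with $w^*=1$. □

## References

1. Benko, M., Mehlitz, P.: Calmness and calculus: two basic patterns. Set-Valued Var. Anal. **30**, 81–117 (2022)
2. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
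3. Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
4. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
5. Engelking, R.: Dimension Theory. North-Holland, Amsterdam (1978)
6. Fort, M.K.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen **2**, 100–102 (1951)
7. Fu, J.H.G., Pokorný, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. Adv. Math. **311**, 796–832 (2017)
8. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901 (2007)
9. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. **16**, 199–227 (2008)
10. Li, S., Penot, J.-P., Xue, X.: Codifferential calculus. Set-Valued Var. Anal. **19**, 505–536 (2011)
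11. Mardešić, S.: Compact subsets of $\mathbb R^n$ and dimension of their projections. Proc. Am. Math. Soc. **41**, 631–633 (1973)
12. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
13. Penot, J.-P.: Subdifferential calculus without qualification assumptions. J. Convex Anal. **3**(2) (1996)
14. Penot, J.-P.: Cooperative behavior of functions, relations and sets. Math. Methods Oper. Res. **48**, 229–246 (1998)
15. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
16. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
17. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J. Control Optim. **35**, 1434–1444 (1997)
18. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
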